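\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float,algorithm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\floatname{algorithm}{Scheme}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\ws}{\mathbf{w}^{\star}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vr}{\mathbf{r}}
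\newcommand{\vq}{\mathbf{q}}
\newcommand{\vxi}{\boldsymbol{\xi}}
\newcommand{\vzeta}{\boldsymbol{\zeta}}
\newcommand{\vD}{\boldsymbol{\Delta}}
\newcommand{\mS}{\boldsymbol{\Sigma}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Short Proof of the Optimal L2 Regularization Law\\ in High-dimensional Continual Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit high-dimensional continual linear regression with L2 regularization.
\citet{karpel2026} computed its generalization loss for arbitrary teachers, and showed that for i.i.d.\ teachers the best fixed strength after $T$ tasks is asymptotic to an explicit multiple of $T/\ln T$.
We give short proofs of both results, with all constants and with the horizon $T_0=O(1/\epsilon^2)$ for relative accuracy $\epsilon$.
The loss follows from two identities describing a single task.
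For i.i.d.\ teachers it is, up to an additive constant, a sum of three nonnegative terms.
Its value at one test point then confines every minimizer to a range where the first-order condition is solved by taking a logarithm.
As in the original proof, the external input is the Marchenko--Pastur law, and the optimal strength is read off from its first two moments.
\end{abstract}

\section{Introduction}

A model trained on one task after another tends to lose what it learned earlier \citep{mccloskey1989}.
A standard remedy is to penalize the distance from the previous parameters \citep{kirkpatrick2017}.
The strength $\lambda$ of this penalty matters: if it is too large the model never leaves its initialization, and if it is too small the model follows the noise of the latest task.

In continual linear regression, this trade-off can be computed exactly.
\citet{lin2023} found the generalization loss without regularization, allowing each task its own ground truth, or \emph{teacher}.
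\citet{karpel2026} extended the formula to L2 regularization in high dimensions (their Theorem~3).
From it they derived their central result (their Theorem~6): for i.i.d.\ teachers, the optimal strength grows as $T/\ln T$, with explicit constants both outside and inside the logarithm.

Their proof of this law is long.
It specializes the general formula, shows that the infinite-horizon loss is monotone in $\lambda$, and compares the finite- and infinite-horizon derivatives uniformly for sublinear $\lambda$.
Separate expansions then treat superlinear $\lambda$ and the range in between.
About twenty auxiliary lemmas control the radicals in the formula, several of them only for the case of square data matrices.

Most of that work goes into the sign of a derivative far from the optimum.
We avoid it by comparing \emph{values} of the loss, and we differentiate only near the optimum.
We also keep the coefficients of the loss as expectations over the limiting spectrum, so no radical appears in the proof of the scaling law.

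\paragraph{Summary of our contributions.}
\begin{enumerate}
\item We derive the loss for arbitrary teachers from a single lemma about one task, without products of random matrices (Theorem~\ref{thm:general}).
\item From the same lemma, we obtain the loss for i.i.d.\ teachers in a form with nonnegative terms (Proposition~\ref{prop:iid}). This also corrects a harmless coefficient in the earlier formula.
\item We prove the full scaling law in about a page, with a slightly smaller error term (Theorem~\ref{thm:optimal}). No result of \citet{karpel2026} is used.
\end{enumerate}

\section{Setting: Continual Linear Regression with an L2 Penalty}
\label{sec:setting}

We use the model of \citet{karpel2026}.
Task $t$ consists of features $\X_t\in\mathbb{R}^{n\times d}$ and labels $\y_t\in\mathbb{R}^n$, and is processed once, as follows.

\begin{algorithm}[H]
\caption{Sequential ridge updates with a fixed strength $\lambda>0$}
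\label{schm}
Start from a deterministic $\w_0\in\mathbb{R}^d$. For $t=1,\dots,T$, set
\[
\w_t=\argmin_{\w}\Bigl\{\norm{\X_t\w-\y_t}^2+\lambda d\,\norm{\w-\w_{t-1}}^2\Bigr\}.
\]
\end{algorithm}

\subsection{Statistical Setup: Random Features and Noisy Teachers}

\paragraph{Data model.}
The entries of $\X_t$ are i.i.d.\ with mean $0$, variance $v_x>0$, and a finite fourth moment. Their law may depend on $t$.
The labels are $\y_t=\X_t\ws_t+\z_t$, where $\ws_t$ is the teacher and the noise $\z_t$ has mean zero and covariance $v_z\I$.
The matrices $\X_t$, the vectors $\z_t$, and the sequence of teachers are mutually independent.
We put $\ws_0\triangleq\w_0$ and assume that $\E\norm{\ws_i-\ws_j}^2$ is bounded in $d$ for all $0\le i,j\le T$.

We let $n,d\to\infty$ with $n/d\to\alpha\in(0,\infty)$, keeping $T$ and $\lambda$ fixed, and $o(1)$ always refers to this limit.\footnote{\citet{karpel2026} assume $\alpha\le1$, slightly more than four moments, and convergent inner products between teacher differences. Under the last assumption, the right-hand side of Theorem~\ref{thm:general} converges as well.}
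As in the original analysis, the strength is optimized after the limit is taken.

\paragraph{The limiting spectrum.}
Write $\A_t\triangleq\X_t^\top\X_t/(v_xd)$.
We quote one standard result, which the original proof quotes in resolvent form.

\begin{fact}[Marchenko--Pastur Law]
\label{fact:mp}
Let $S$ be $\alpha$ times a standard Marchenko--Pastur random variable with ratio $1/\alpha$.
For every bounded continuous $f:[0,\infty)\to\mathbb{R}$ and all deterministic unit vectors $\vq_d\in\mathbb{R}^d$, we have $\vq_d^\top f(\A_t)\vq_d\to\E f(S)$ almost surely.
The variable $S$ is nonnegative and bounded, with $\E S=\alpha$ and $\E S^2=\alpha(1+\alpha)$. For $x>0$,
\begin{equation}
\label{eq:stieltjes}
\E\frac{x}{x+S}=\frac{1-\alpha-x+D}{2},
\qquad D\triangleq\sqrt{x^2+2x(1+\alpha)+(1-\alpha)^2}.
\end{equation}
\end{fact}

The convergence is Theorem~1 of \citet{bai2007} with identity population covariance, rescaled by $n/d$.
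The moments and the transform \eqref{eq:stieltjes} are classical (\citealp{marchenko1967}; \citealp[Chapter~3]{bai2010}).

We work with the inverse strength $h$, and define three coefficients as expectations over $S$:
\begin{equation}
\label{eq:abc}
h\triangleq\frac{v_x}{\lambda},\qquad
p\triangleq\frac{1}{1+hS},\qquad
a\triangleq\E[p^2],\qquad
b\triangleq\E[p],\qquad
c\triangleq\frac{h^2}{v_x}\E[Sp^2].
\end{equation}
Note that $0<a,b<1$, and that $b^2\le a$ by Jensen's inequality.

\paragraph{Metric of interest.}
The last iterate is scored against the teachers of all tasks.

\begin{definition}[Generalization Loss]
The loss after $T$ tasks is $G_T\triangleq\frac1T\sum_{i=1}^T\norm{\w_T-\ws_i}^2$.
\end{definition}

\section{The Generalization Loss and Its Optimal Regularization}
\label{sec:results}

We start with arbitrary teachers.
Let $\vD_i\triangleq\ws_{i-1}-\ws_i$ and $\bar\w^\star\triangleq\frac1T\sum_{i=1}^T\ws_i$.

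\begin{theorem}[Loss for Arbitrary Teachers; {\citealp[Theorem~3]{karpel2026}}]
\label{thm:general}
For deterministic teachers, Scheme~\ref{schm} satisfies
\begin{align*}
\E[G_T]={}&v_zc\,\frac{1-a^T}{1-a}
+\frac1T\sum_{i=1}^T\norm{\ws_T-\ws_i}^2
+2(\ws_T-\bar\w^\star)^\top\sum_{i=1}^Tb^{T-i+1}\vD_i\\
&+\sum_{i,j=1}^Ta^{T-\max(i,j)+1}\,b^{|i-j|}\,\vD_i^\top\vD_j+o(1).
\end{align*}
With $x=\lambda/v_x$ and $D$ as in \eqref{eq:stieltjes}, the coefficients are
\[
a=\frac12\Bigl(1-\alpha+\frac{x(1+\alpha)+(1-\alpha)^2}{D}\Bigr),\quad
b=\frac{1-\alpha-x+D}{2},\quad
c=\frac1{2v_x}\Bigl(\frac{x+1+\alpha}{D}-1\Bigr).
\]
\end{theorem}

\paragraph{Proof sketch.}
Consider the error relative to the current teacher.
Learning the task multiplies its mean by $b$. It also multiplies its mean square by $a$ and adds $v_zc$ (Lemma~\ref{lem:step}).
These are two linear recursions, which we sum in App.~\ref{app:general}.

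\subsection{Special Case: Teachers Drawn i.i.d.}
\label{sec:iid}

\begin{assumption}[i.i.d.\ Teachers]
\label{ass:iid}
The teachers $\ws_1,\dots,\ws_T$ are i.i.d.\ with mean $\ws$ and covariance $\mS$, and $\w_0=\mathbf 0$.
We write $W\triangleq\norm{\ws}^2$ and $\tau\triangleq\Tr(\mS)$. If these depend on $d$, then $W$ and $\tau$ denote their finite limits.
\end{assumption}

Here it is quicker to apply the two recursions around the mean teacher than to substitute into Theorem~\ref{thm:general}.
The proofs for this section are in App.~\ref{app:iid}.

\begin{proposition}[Loss for i.i.d.\ Teachers]
\label{prop:iid}
Let $V\triangleq v_zc+\tau(1-2b+a)$ and $F\triangleq V/(1-a)$.
Under Assumption~\ref{ass:iid}, $\E[G_T]\to R(h)+\tau(1-2/T)$, where
\begin{equation}
\label{eq:R}
R(h)\triangleq
\underbrace{W a^T}_{\text{Initial error}}
+\underbrace{(1-a^T)F}_{\text{Accumulated noise}}
+\underbrace{\frac{2\tau}{T}\,b^T}_{\text{Teacher overlap}}.
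\end{equation}
\end{proposition}

The quantity $V$ is the variance that each task injects through its labels and its teacher, and $F$ is the resulting noise floor.
Neither depends on $T$.

\paragraph{Sanity check.}
As $\lambda\to\infty$ the iterate stays at $\mathbf 0$, so the loss must tend to $W+\tau$.
Proposition~\ref{prop:iid} agrees, since $a,b\to1$ and $V\to0$.
Corollary~4 of \citet{karpel2026} is the same formula with $4\tau b^T/T$ as the last term of \eqref{eq:R}, and tends to $W+\tau+2\tau/T$.
The excess comes from counting one contribution of the first teacher twice.
It does not affect the scaling law: our proof works for any nonnegative constant in front of $b^T/T$, so it covers both expressions.

\subsubsection{The Optimal Strength: \texorpdfstring{$\lambda^\star\asymp T/\ln T$}{T / ln T}}

\begin{theorem}[Optimal Strength; {\citealp[Theorem~6]{karpel2026}}]
\label{thm:optimal}
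Let Assumption~\ref{ass:iid} hold with $W>0$. Suppose that $v_z+\tau>0$, and set
\[
\Gamma\triangleq\frac{4\alpha Wv_x}{v_z+v_x\tau(1+\alpha)}.
\]
For all large $T$, the limiting expected loss attains its minimum over $\lambda\in(0,\infty)$, and every minimizer satisfies
\begin{equation}
\label{eq:law}
\lambda^\star=\frac{2v_x\alpha T}{\ln(\Gamma T)+O(T^{-1/2})}.
\end{equation}
In particular, for each $\epsilon>0$ there is a horizon $T_0$, with $T_0=O(1/\epsilon^2)$ as $\epsilon\to0$, such that
\begin{equation}
\label{eq:eps}
(1-\epsilon)\frac{2v_x\alpha T}{\ln(\Gamma T)}<\lambda^\star<(1+\epsilon)\frac{2v_x\alpha T}{\ln(\Gamma T)}
\qquad\text{for all }T\ge T_0.
\end{equation}
If instead $v_z=\tau=0$, the loss is strictly increasing in $\lambda$, so the optimum is $\lambda^\star\to0$.
\end{theorem}

The original statement is \eqref{eq:eps} together with the noiseless case. Our proof passes through the slightly sharper form \eqref{eq:law}.
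Implied constants depend only on $\alpha,v_x,v_z,\tau,W$.

\paragraph{Proof sketch.}
At $h=\ln T/(2\alpha T)$ we have $R=O(\ln T/T)$.
The terms of \eqref{eq:R} are nonnegative, so at a minimizer each of them obeys this bound, which forces $h=O(\ln T/T)$.
For such small $h$, the equation $R'(h)=0$ reads $\Gamma Ta^T=1+O(T^{-1/2})$.
Its logarithm is \eqref{eq:law}.

\paragraph{Interpretation.}
Near the optimum, $R$ behaves like $We^{-2\alpha Th}+\nu h/2$, where
\begin{equation}
\label{eq:nu}
\nu\triangleq\frac{v_z}{v_x}+\tau\,\frac{\E S^2}{\E S}=\frac{v_z}{v_x}+\tau(1+\alpha),
\qquad\text{so that}\qquad \Gamma=\frac{4\alpha W}{\nu}.
\end{equation}
The first spectral moment sets the speed at which the initial error decays.
The ratio of the first two moments converts teacher variance into an equivalent label noise, which explains the factor $1+\alpha$.

\section{Related Work and Discussion}
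\label{sec:related}

Theorems~\ref{thm:general} and~\ref{thm:optimal} are due to \citet{karpel2026}, and theirs are the only earlier proofs known to us.
Table~\ref{tab:comparison} compares the arguments.
Their side results on monotonicity in $T$ and on the infinite-horizon loss are neither needed nor reproved here.

\begin{table}[ht]
\centering
\small
\caption{\textbf{Comparison of the two proofs.} Both rely on the Marchenko--Pastur law.}
\label{tab:comparison}
\medskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{3.2cm}p{6.4cm}p{4.6cm}}
\toprule
\textbf{Step}&\textbf{\citet{karpel2026}}&\textbf{This paper}\\
\midrule
Arbitrary teachers&Expand products of resolvents&Two one-step recursions\\
i.i.d.\ teachers&Specialize the general formula, in three cases&The same two recursions\\
Coefficients&Laurent expansions of radicals&Two moments of $S$\\
Excluding distant $\lambda$&Infinite-horizon monotonicity, then derivative bounds in two regimes&One test point\\
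The case $\alpha=1$&Separate boundedness lemmas&No distinction\\
Locating $\lambda^\star$&Bracket a root of an approximate derivative&Take a logarithm\\
Auxiliary lemmas&About twenty&One\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Exact losses in continual regression.}
Tracking the expected squared error from one task to the next is the method of \citet{lin2023} for unregularized Gaussian tasks. Lemma~\ref{lem:step} is its regularized counterpart.
\citet{zhao2025} compute high-dimensional risks of continual ridge regression with a single teacher and more general feature covariances.

\paragraph{Later scaling laws.}
\citet{karpelsoudry2026} prove the analogous law for the step size of early-stopped gradient descent, with the same constant $\Gamma$ and a horizon of order $1/(\epsilon^2\ln^2(1/\epsilon))$.
Eq.~\eqref{eq:law} gives that horizon for Scheme~\ref{schm}.
\citet{karpel2026class} obtain a $T/\ln T$ law for continual logistic regression.
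These theorems concern a different algorithm or loss, and we compare only their statements with ours.

\paragraph{Connections to stochastic optimization.}
For i.i.d.\ tasks, Scheme~\ref{schm} is the stochastic proximal point method with a step size proportional to $h$.
Bounding its error by a geometric term plus a noise floor is standard \citep{patrascu2017,richtarik2024}.
So is balancing such terms with a step size of order $\ln T/T$ \citep[e.g.,][]{stich2019}, and we borrow our test point from that practice.
An upper bound alone does not locate the best step size. The test point does so here because \eqref{eq:R} is an identity, so each of its terms is also a lower bound on $R$.

\paragraph{Finite dimensions.}
For Gaussian features and fixed $n,d$, rotation invariance gives $\E f(\A_t)=\E f(S)\,\I$ exactly, where $S$ is now a uniformly chosen eigenvalue of $\A_t$.
Then Lemma~\ref{lem:step} and Proposition~\ref{prop:iid} hold with no error terms.
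With $\alpha=n/d$, this $S$ has $\E S=\alpha$, $\E S^2=\alpha(1+\alpha+1/d)$, and finite moments of all orders.
The proof of Theorem~\ref{thm:optimal} therefore applies unchanged, with $1+\alpha+1/d$ in place of $1+\alpha$.

\paragraph{Future directions.}
The recursions are scalar because $\E f(\A_t)$ is asymptotically a multiple of the identity.
It would be interesting to find an equally short argument for correlated features, where this fails.

\newpage
\appendix

\section{Notation}

\begin{center}
\begin{tabular}{ll}
\toprule
\textbf{Symbol}&\textbf{Meaning}\\
\midrule
$\alpha,\ v_x,\ v_z$&Limit of $n/d$, feature variance, label noise variance\\
$\A_t,\ S$&The matrix $\X_t^\top\X_t/(v_xd)$, and a draw from its limiting spectrum\\
$h,\ p$&Inverse strength $v_x/\lambda$, and shrinkage factor $1/(1+hS)$\\
$a,\ b,\ c$&$\E[p^2]$, $\E[p]$, and $h^2\,\E[Sp^2]/v_x$\\
$W,\ \tau$&Squared norm of the mean teacher, and total teacher variance\\
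$V,\ F$&Variance per task $v_zc+\tau(1-2b+a)$, and noise floor $V/(1-a)$\\
$\nu,\ \Gamma$&Effective noise $v_z/v_x+\tau(1+\alpha)$, and the ratio $4\alpha W/\nu$\\
\bottomrule
\end{tabular}
\end{center}

\section{Proving the Loss Formula (Theorem~\ref{thm:general})}
\label{app:general}

Denote the errors on task $t$ before and after learning it by
\[
\vu_t\triangleq\w_{t-1}-\ws_t,\qquad \ve_t\triangleq\w_t-\ws_t.
\]

\begin{lemma}[Effect of One Task]
\label{lem:step}
Let the vector $\vg$ be a function of the teachers, with $\E\norm{\vg}^2$ bounded in $d$. Then
\begin{align}
\E[\vg^\top\ve_t]&=b\,\E[\vg^\top\vu_t]+o(1),\label{eq:first}\\
\E\norm{\ve_t}^2&=a\,\E\norm{\vu_t}^2+v_zc+o(1).\label{eq:second}
\end{align}
\end{lemma}

\begin{proof}
The normal equations of Scheme~\ref{schm} are $\X_t^\top(\X_t\ve_t-\z_t)+\lambda d(\ve_t-\vu_t)=\mathbf 0$. Thus
\[
\ve_t=\mP_t\vu_t+\vzeta_t,\qquad\text{where}\quad
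\mP_t\triangleq(\I+h\A_t)^{-1},\quad
\vzeta_t\triangleq\frac{1}{\lambda d}\mP_t\X_t^\top\z_t.
\]
The pair $(\vg,\vu_t)$, the matrix $\X_t$, and the centered noise $\z_t$ are independent, so
\[
\E[\vg^\top\ve_t]=\E\bigl[\vg^\top\E[\mP_t]\,\vu_t\bigr],\qquad
\E\norm{\ve_t}^2=\E\bigl[\vu_t^\top\E[\mP_t^2]\,\vu_t\bigr]+\frac{v_zh^2}{v_xd}\Tr\E[\A_t\mP_t^2].
\]
For bounded continuous $f$, the deterministic symmetric matrix $\E f(\A_t)-\E f(S)\,\I$ tends to zero in operator norm.
To see this, apply Fact~\ref{fact:mp} to a unit eigenvector attaining that norm, and use bounded convergence.
Hence $\E[\mP_t]$ and $\E[\mP_t^2]$ are within $o(1)$ of $b\I$ and $a\I$, and the trace term tends to $v_zc$.
The errors remain $o(1)$ after pairing with $\vg$ and $\vu_t$, because $\E\norm{\vu_t}^2$ is bounded in $d$.
This bound follows by induction from $\ve_0=\mathbf 0$, $\vu_t=\ve_{t-1}+\vD_t$, and $\norm{\mP_t}\le1$.
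\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
As $T$ is fixed, we may omit the $o(1)$ terms.
Since $\ve_0=\mathbf 0$ and $\vu_t=\ve_{t-1}+\vD_t$, iterating \eqref{eq:first} gives
\begin{equation}
\label{eq:mean}
\E[\vg^\top\ve_t]=\sum_{i=1}^tb^{t-i+1}\,\vg^\top\vD_i.
\end{equation}
Expand $\norm{\ve_{t-1}+\vD_t}^2$ in \eqref{eq:second}, and evaluate the cross term by \eqref{eq:mean} with $\vg=\vD_t$:
\[
\E\norm{\ve_t}^2-a\,\E\norm{\ve_{t-1}}^2
=v_zc+a\sum_{i,j:\,\max(i,j)=t}b^{|i-j|}\,\vD_i^\top\vD_j.
\]
Multiply by $a^{T-t}$ and sum over $t$.
The left side telescopes to $\E\norm{\ve_T}^2$, and the right side gives the first and last terms of the theorem.
The other two terms come from \eqref{eq:mean} and the identity
\[
G_T=\norm{\ve_T}^2+2(\ws_T-\bar\w^\star)^\top\ve_T+\frac1T\sum_{i=1}^T\norm{\ws_T-\ws_i}^2.
\]
Finally, $p=x/(x+S)$, so the closed form of $b$ is \eqref{eq:stieltjes}.
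From $\partial_xp=h^2Sp^2$ and $p^2=p-x\,\partial_xp$ we get $v_xc=\partial_xb$ and $a=b-x\,\partial_xb$.
Substituting $\partial_xD=(x+1+\alpha)/D$ gives the closed forms of $c$ and $a$.
\end{proof}

\section{Proofs for Section~\ref{sec:iid} (Teachers Drawn i.i.d.)}
\label{app:iid}

\subsection{Proof of Proposition~\ref{prop:iid}: Loss for i.i.d.\ Teachers}

\paragraph{Recall Proposition~\ref{prop:iid}.}
The claim is that $\E[G_T]\to Wa^T+(1-a^T)F-\frac{2\tau}{T}(1-b^T)+\tau$.

\begin{proof}
We again omit $o(1)$ terms.
Let $\vxi_t\triangleq\ws_t-\ws$ and $\vr_t\triangleq\w_t-\ws$, so that $\vu_t=\vr_{t-1}-\vxi_t$ and $\ve_t=\vr_t-\vxi_t$.
With $\bar\vxi\triangleq\frac1T\sum_{t=1}^T\vxi_t$,
\[
\E[G_T]=\E\norm{\vr_T}^2-2\,\E[\bar\vxi^\top\vr_T]+\tau.
\]
The vector $\vxi_t$ is centered and independent of $\vr_{t-1}$.
Hence $\E\norm{\vu_t}^2=\E\norm{\vr_{t-1}}^2+\tau$ and $\E[\vxi_t^\top\vu_t]=-\tau$, and Lemma~\ref{lem:step} with $\vg=\vxi_t$ gives
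\[
\E\norm{\vr_t}^2=\E\norm{\ve_t+\vxi_t}^2
=a\bigl(\E\norm{\vr_{t-1}}^2+\tau\bigr)+v_zc-2b\tau+\tau
=a\,\E\norm{\vr_{t-1}}^2+V.
\]
Next, $\E[\bar\vxi^\top\vxi_t]=\tau/T$ for every $t$, so \eqref{eq:first} with $\vg=\bar\vxi$ reads
\[
\E[\bar\vxi^\top\vr_t]-\frac\tau T=b\Bigl(\E[\bar\vxi^\top\vr_{t-1}]-\frac\tau T\Bigr).
\]
Starting from $\vr_0=-\ws$, these recursions give $\E\norm{\vr_T}^2=Wa^T+(1-a^T)F$ and $\E[\bar\vxi^\top\vr_T]=\frac\tau T(1-b^T)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:optimal}: The Optimal Strength}

\paragraph{Recall Theorem~\ref{thm:optimal}.}
By Proposition~\ref{prop:iid}, we must minimize
\[
R(h)=Wa^T+(1-a^T)F+\frac{2\tau}{T}b^T
\]
over $h=v_x/\lambda>0$. In this variable, \eqref{eq:law} says that $2\alpha Th=\ln(\Gamma T)+O(T^{-1/2})$ at every minimizer.

\begin{proof}
If $v_z=\tau=0$, then $R=Wa^T$. This is strictly decreasing in $h$ by \eqref{eq:abc}, which proves the noiseless case.
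From now on $\nu>0$, $T$ is large, $\delta\triangleq(\ln T)/T$, and primes denote derivatives in $h$.

\medskip\noindent\textbf{Step 1: The coefficients.}
Put $\sigma\triangleq v_z/v_x$.
Using $1-p=hSp$ and $1-p^2=h(2S+hS^2)p^2$, we have
\[
V=\E\bigl[(\sigma S+\tau S^2)(hp)^2\bigr],
\qquad
F=h\cdot\frac{\E[(\sigma S+\tau S^2)p^2]}{\E[(2S+hS^2)p^2]}.
\]
Since $S\ge0$ has finite moments of all orders and $\E S>0$, the functions $a$, $b$, and $F/h$ extend to smooth positive functions on $[0,\infty)$.
None of them depends on $T$.
At $h=0$ we have $p=1$, so $a(0)=1$, $a'(0)=-2\,\E S=-2\alpha$, and $F'(0)=\nu/2$ by \eqref{eq:nu}.
Therefore, on $0\le h\le1$,
\begin{equation}
\label{eq:local}
\ln a=-2\alpha h+O(h^2),\quad
\frac{a'}{a}=-2\alpha+O(h),\quad
\frac{b'}{b}=O(1),\quad
F\asymp h,\quad
F'=\frac\nu2+O(h).
\end{equation}
For $h\ge1$ we only need $F(h)\ge V(h)\ge V(1)>0$, which holds because $hp$ increases with $h$.

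\medskip\noindent\textbf{Step 2: One test point.}
At $h_0\triangleq\delta/(2\alpha)$, Eq.~\eqref{eq:local} gives $a^T=O(1/T)$ and $F=O(\delta)$. Hence $R(h_0)=O(\delta)$.

Now take any $h\ge0$ with $R(h)\le R(h_0)$.
The three terms of $R(h)$ are nonnegative, so each is $O(\delta)$.
As $W>0$, the first term gives $a^T\le1/2$, and in particular $h\ne0$.
The second term then gives $F=O(\delta)$.
By Step~1, this rules out $h\ge1$ and forces $h=O(\delta)$.
The set of such $h$ is thus compact and excludes $0$.
So $R$ has a global minimizer, and every global minimizer satisfies $0<h=O(\delta)$ and $R'(h)=0$.

\medskip\noindent\textbf{Step 3: The first-order condition.}
The equation $R'(h)=0$ is
\[
Ta^T\cdot\Bigl(-\frac{a'}{a}\Bigr)(W-F)=(1-a^T)F'+2\tau\,b^T\,\frac{b'}{b}.
\]
By \eqref{eq:local}, the factor multiplying $Ta^T$ is $2\alpha W+O(\delta)$.
Since $b^2\le a\le1$, both $a^T$ and $b^T$ are at most $a^{T/2}$, so the right side is $\nu/2+O(\delta+a^{T/2})$.
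Recalling that $\Gamma=4\alpha W/\nu$, we obtain
\[
\Gamma Ta^T=1+O(\delta+a^{T/2}).
\]
The right side is bounded, so $a^T=O(1/T)$. Substituting this back gives
\begin{equation}
\label{eq:balance}
\Gamma Ta^T=1+O(T^{-1/2}).
\end{equation}
Take logarithms. Since $T\ln a=-2\alpha Th+O(T\delta^2)$ and $T\delta^2=O(T^{-1/2})$, we get
\[
2\alpha Th=\ln(\Gamma T)+O(T^{-1/2}),
\]
which is \eqref{eq:law}.

Consequently, there are constants $K$ and $T_1$, independent of $\epsilon$, such that for all $T\ge T_1$,
\[
\Bigl|\frac{\lambda^\star\ln(\Gamma T)}{2v_x\alpha T}-1\Bigr|\le\frac{K}{\sqrt T\,\ln T}<\frac{K}{\sqrt T}.
\]
So \eqref{eq:eps} holds with $T_0=\max\{T_1,K^2/\epsilon^2\}$.
\end{proof}

\begin{remark}[Uniqueness]
The bounds hold for every minimizer, so uniqueness was not needed, but it does hold for large $T$.
Step~3 gives \eqref{eq:balance} at every critical point with $h=O(\delta)$. At such a point,
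\[
R''=T^2a^T(a'/a)^2(W-F)+O(1+Tb^T)=\alpha\nu T+O(\sqrt T)>0.
\]
Two distinct minimizers would have a local maximum between them, where $R'=0$ and $R''\le0$.
\end{remark}

\end{document}
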